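# The Limits of Pruning for Learning Mixed Equilibria in Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical game-theoretic analysis (EGTA) learns the equilibria of a game from noisy simulator queries. Progressive sampling algorithms save queries by *pruning* strategy profiles. A recent work by Mishra, Cousins, and Greenwald proposes to prune profiles of high regret while still capturing every mixed Nash equilibrium. We show that their mixed containment lemma is false. We then show that, in almost all large games, no strategic pruning rule can succeed.

The obstruction is a new structural fact. Fix the number of players, give each player $n$ strategies, and draw the utilities independently and uniformly from $[-1,1]$. With overwhelming probability, *every* pure profile is played with probability at least $1/9-o(1)$ in some *exact* Nash equilibrium. For two players, the constant $1/9$ is sharp, and we determine the $\ell_\infty$ limit shape of the whole equilibrium set in terms of pure regrets.

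It follows that, in all but a superpolynomially small fraction of games, any correct algorithm needs $\Omega((c/\varepsilon+v/\varepsilon^2)\ln(1/\delta))$ queries at every profile, where $c$ is the utility range and $v$ is the variance at that profile. For small $\delta$, this matches the algorithm that simply estimates every utility.

## 1 Introduction

In many multi-agent systems, utilities can be observed only by running a stochastic simulator. EGTA studies such *simulation-based games* by building an empirical game from samples (Wellman 2006; Wellman, Tuyls, and Greenwald 2024). Its standard guarantee is *dual containment*: true equilibria must survive as approximate empirical equilibria, and these must in turn be approximate equilibria of the true game. Estimating every utility accurately is enough for this guarantee (Tuyls et al. 2020).

Simulation is expensive, so a line of work asks which utilities can be left inaccurate. *Well-estimated pruning* uses no strategic information, and stops sampling a utility once its confidence interval is short (Cousins et al. 2022). *Regret pruning* also stops sampling utilities that are clearly not best responses, and was designed for pure equilibria (Areyan Viqueira, Cousins, and Greenwald 2020). Mishra, Cousins, and Greenwald (2022) propose a version for mixed equilibria. The premise is that a profile of high regret should matter little to any equilibrium.

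In this paper, we ask whether strategic information can reduce the cost of learning the mixed equilibria of a typical game. It certainly can in special games, such as those with dominant strategies. For typical large games, we prove that it cannot.

Our main contribution is a description of the equilibria of such games. For two players, the equilibrium set is asymptotically described by explicit inequalities in the pure regrets (Theorem 1). In particular, the largest probability with which a profile $s$ is played in equilibrium is
$$\frac{1}{(1+\mathrm{Reg}_1(s))(1+\mathrm{Reg}_2(s))}+o(1),$$
simultaneously for all $s$. Even a profile that is nearly worst for both players is played about one time in nine. This lower bound of $1/9$ holds for any fixed number of players (Theorem 2).

We use this description to bound the queries of arbitrary adaptive algorithms. In almost all games, and for every bounded noise distribution, well-estimated pruning is optimal up to a constant factor at each individual profile when $\delta$ is small (Theorem 3). For a standard noise model, uniform sampling is optimal on average even at constant confidence, including its union-bound logarithm (Theorem 4). Pure equilibria of the same games are polynomially cheaper to learn.

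### 1.1 Related Works

Efficiency bounds for pruning with dual containment appear in Cousins et al. (2022) and Mishra, Cousins, and Greenwald (2022). Other work seeks a *single* equilibrium from noisy queries, in zero-sum games (Maiti, Jamieson, and Ratliff 2023; Jiang and Zhang 2026) or general-sum games (Lanier, Farmer, and Vorobeychik 2026). That task is weaker than the one studied here.

In random bimatrix games, Berg and Weigt (1999) describe the most numerous equilibria using statistical mechanics. McLennan and Berg (2005) prove that the expected number of equilibria is exponential for Gaussian utilities. The closest result to ours is that of Bárány, Vempala, and Vetta (2007), who use random polytopes to show that a small-support equilibrium exists with high probability. Alon, Rudov, and Yariv (2021) study iterated dominance in random games. To our knowledge, no earlier work determines the shape of the equilibrium set, or finds an exact equilibrium with constant weight on an arbitrary profile.

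Our proofs borrow several ideas. Matching facets of two independent random polytopes is the viewpoint of Bárány, Vempala, and Vetta. Lemma 2 adapts the large-deviation description of random polytopes due to Dyer, Füredi, and McDiarmid (1992). Sign symmetry is a classical device for random linear programs (May and Smith 1982). Theorem 3 uses a standard change of measure (Kaufmann, Cappé, and Garivier 2016). The logarithm in Theorem 4 arises as it does in the noisy computation of parity (Feige et al. 1994).

## 2 Learning Framework

We first fix notation for games and simulators, and then recall the algorithm that our lower bounds match.

### 2.1 Basic Game Theory

A game has $m\ge2$ players, each with strategy set $[n]$, and utilities $u_p(s)$ for $p\in[m]$ and $s\in[n]^m$. Utilities extend to mixed profiles $x$ by expectation. We write $x_p(s_p)$ for the probability that $p$ plays $s_p$, and $x_{-p}(s_{-p})=\prod_{q\ne p}x_q(s_q)$.

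**Definition 1 (Regret).** Let $\mathrm{Reg}_p(x;u)=\max_{a\in[n]}u_p(a,x_{-p})-u_p(x)$, and let $\mathrm{Reg}(x;u)=\max_p\mathrm{Reg}_p(x;u)$. The set of mixed profiles with regret at most $\varepsilon$ is $\mathrm E^\diamond_\varepsilon(u)$. The set of Nash equilibria is $\mathrm E^\diamond(u)=\mathrm E^\diamond_0(u)$.

We omit $u$ from the regret when it is clear.

**Definition 2 (Random Game).** In a *random game*, all $mn^m$ utilities are independent and uniform on $[-1,1]$. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability $O(n^{-D})$ as $n\to\infty$ with $m$ fixed.

Thus a property that holds w.o.p. holds for all but a superpolynomially small fraction of games, measured by volume.

### 2.2 Formal Model of Simulation-Based Games

A *simulator* assigns to each pure profile $s$ a distribution on $[-c/2,c/2]^m$ with mean $u(s)$. A query at $s$ returns an independent sample. Let $v(s)$ be the largest variance among the $m$ coordinates. We take $c\ge4$, which leaves room for noise around utilities in $[-1,1]$.

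**Definition 3 (Cover).** A set $\hat E$ of mixed profiles is an *$\varepsilon$-cover* of $u$ if $\mathrm E^\diamond(u)\subseteq\hat E\subseteq\mathrm E^\diamond_\varepsilon(u)$. An algorithm is *$(\varepsilon,\delta)$-correct* if, for every simulator, it halts and returns an $\varepsilon$-cover with probability at least $1-\delta$.

Any dual containment $\mathrm E^\diamond(u)\subseteq\mathrm E^\diamond_\gamma(\hat u)\subseteq\mathrm E^\diamond_\varepsilon(u)$ supplies an $\varepsilon$-cover. Lower bounds for covers therefore apply to all such guarantees. Algorithms may be adaptive, randomized, and computationally unbounded.

### 2.3 Progressive Sampling Algorithms

If $\|u-\hat u\|_\infty\le\varepsilon/4$, then $\mathrm E^\diamond_{\varepsilon/2}(\hat u)$ is an $\varepsilon$-cover (Tuyls et al. 2020). By Hoeffding's inequality, uniform sampling achieves this with $O(c^2\varepsilon^{-2}\ln(mn^m/\delta))$ queries per profile.

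Progressive sampling with well-estimated pruning (PS-WE) adapts to the variances (Cousins et al. 2022). It uses a geometric schedule of length $T=O(\ln(c/\varepsilon))$. With probability at least $1-\delta$, the number of queries it places at $s$ is
$$O\left(\Big(\frac c\varepsilon+\frac{v(s)}{\varepsilon^2}\Big)\ln\frac{mn^mT}{\delta}\right).\tag{1}$$
The purpose of regret pruning is to improve on (1).

## 3 The Limits of Regret Pruning

We begin with the existing rule for mixed equilibria, and then turn to all possible rules. Proofs of the theorems are in the Appendix.

### 3.1 Existing Regret Pruning

The mixed guarantee for the algorithm PS-REG-M rests on Lemma 3 of Mishra, Cousins, and Greenwald (2022), which includes the following assertion.

**Claim 1.** *If $|u_p(s)-\hat u_p(s)|\le\max\{\varepsilon,\mathrm{Reg}_p(s;\hat u)/2\}$ for all $p$ and all pure $s$, then $\mathrm E^\diamond(\hat u)\subseteq\mathrm E^\diamond_{2\varepsilon}(u)$.*

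**Counterexample 1.** Let $\hat u$ be matching pennies with utilities $\pm1$. Obtain $u$ by raising one losing utility of player 1 from $-1$ to $0$. That entry has empirical regret $2$, so the hypothesis holds for every $\varepsilon$. The uniform profile is an equilibrium of $\hat u$, but has regret $1/4$ in $u$. The conclusion fails for $\varepsilon<1/8$.

The original proof applies the hypothesis at profiles where the opponents mix. A strategy can, however, be a best response to a mixture while having high regret against its components. One might hope that a more careful rule would still prune most profiles of a large game. The next results exclude this.

### 3.2 The Equilibria of a Typical Game

For a two-player game, let $\mathcal B(u)$ be the set of pairs of nonnegative vectors $(x,y)\in\mathbb R^n\times\mathbb R^n$ with $\|x\|_1,\|y\|_1\le1$ such that
$$\sum_j y_j\big(1+\mathrm{Reg}_1(i,j)\big)\le1\quad\text{whenever }x_i>0,$$
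$$\sum_i x_i\big(1+\mathrm{Reg}_2(i,j)\big)\le1\quad\text{whenever }y_j>0.$$

Think of $y$ as the heavy part of a mixed strategy, whose remaining mass $1-\|y\|_1$ is spread thinly. Many rows are nearly best against all the heavy columns, and on average they earn about $\|y\|_1$. Row $i$ falls behind them by $\sum_jy_j\mathrm{Reg}_1(i,j)$ on the heavy columns. It can recover at most $1-\|y\|_1$ on the rest. So the inequalities are approximately necessary for equilibrium. Our main theorem says that they are also sufficient.

**Theorem 1 (Limit Shape).** *Fix $\eta>0$. In a random two-player game, w.o.p., the sets $\mathrm E^\diamond(u)$ and $\mathcal B(u)$ are within Hausdorff distance $\eta$ in the $\ell_\infty$ norm.*

**Corollary 1.** *Fix $\eta>0$. In a random two-player game, the following hold w.o.p.*

1. *For every $s=(i,j)$,*
$$\left|\max_{(x,y)\in\mathrm E^\diamond(u)}x_iy_j-\frac1{(1+\mathrm{Reg}_1(s))(1+\mathrm{Reg}_2(s))}\right|\le\eta.$$
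2. *For every $p$, $s$, and $\Delta\in(0,1]$, the game $\hat u$ obtained by raising $u_p(s)$ by $\Delta$ satisfies*
$$\left|\max_{x\in\mathrm E^\diamond(u)}\mathrm{Reg}(x;\hat u)-\frac{\Delta}{1+\mathrm{Reg}_p(s;u)}\right|\le\eta\Delta.$$
3. *The set of equilibrium payoff pairs is within Hausdorff distance $\eta$ of $[0,1]^2$.*

Regrets are at most $2$, and some profile has both regrets near $2$. Part 1 therefore gives the sharp constant $1/9$.

Part 2 identifies the tolerance that regret really provides. Claim 1 allows an error of half the regret. In fact, true equilibria remain $\varepsilon$-equilibria only up to an overestimate of about $\varepsilon(1+\mathrm{Reg}_p(s))\le3\varepsilon$.

Part 3 is a folk theorem without repetition. The minmax values tend to $0$, so every feasible and individually rational payoff is approached by equilibria of the one-shot game.

The feature that matters for pruning extends to more players.

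**Theorem 2 (Every Profile Is Played).** *Fix $m\ge2$ and $\eta>0$. In a random game, w.o.p., for every pure profile $s$ and all players $p\ne q$, there is an exact Nash equilibrium $x$ in which*
$$|x_p(s_p)-\tfrac13|\le\eta,\qquad|x_q(s_q)-\tfrac13|\le\eta,$$
*and every other player $o$ plays $s_o$ with probability one.*

The difficulty in both theorems is exactness, since every strategy in a support must tie for best. We use a random linear program to map each set $J$ of $\Theta(\ln n)$ light columns to a set $I$ of light rows that tie exactly with the heavy rows. The other player's utilities give an independent map in the opposite direction. A two-cycle of these maps is an equilibrium. We find one by a second moment argument, after showing that both maps destroy overlaps between sets.

### 3.3 Efficiency Bounds

Call a game *exposed* if, for every $(p,s)$, some equilibrium $x$ has $x_p(s_p)>0$ and $(1-x_p(s_p))\,x_{-p}(s_{-p})>1/5$. Theorem 2 with $\eta=1/100$ shows that a random game is exposed w.o.p.

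**Lemma 1.** *Let $u$ be exposed. For each $(p,s)$ there is an $x\in\mathrm E^\diamond(u)$ with the following property. If $u'_p$ is obtained from $u_p$ by raising only the entry at $s$, by at least $5\varepsilon$, then $x\notin\mathrm E^\diamond_\varepsilon(u')$. In particular, $u$ and $u'$ have no common $\varepsilon$-cover.*

Because these equilibria are exact, one set of games serves for every $\varepsilon$, however small.

**Theorem 3 (No Profile Can Be Pruned).** *Let $u$ be an exposed game with utilities in $[-1,1]$, as a random game is w.o.p. Take any simulator with mean $u$, any $\varepsilon\le1/10$ and $\delta<1/16$, and any $(\varepsilon,\delta)$-correct algorithm. For every profile $s$, with probability at least $1/2$, the number of queries placed at $s$ is at least*
$$\frac1{2400}\Big(\frac c\varepsilon+\frac{v(s)}{\varepsilon^2}\Big)\ln\frac1{16\delta}.$$

For large $n$ and $\delta\le1/(nT)$, this is within a factor $O(m)$ of (1). At larger $\delta$, only the union-bound logarithm separates the two. The next theorem shows that the factor $\ln(n^m)$ is also needed.

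**Theorem 4 (Uniform Sampling Is Optimal on Average).** *Fix $m\ge2$, and let $n$ be sufficiently large in terms of $m$. Draw a random game, and let the simulator return independent $\pm2$-valued utilities with means $u_p(s)$. Let $\varepsilon\le1/10$. If an algorithm returns an $\varepsilon$-cover with probability at least $0.95$, over both the game and the run, then its expected number of queries is at least*
$$\frac{n^m\ln(n^m)}{100\,\varepsilon^2}.$$

For this simulator, with $c=4$ and any $\delta\le0.05$, Theorems 3 and 4 show that the optimal average query complexity is $\Theta(n^m\varepsilon^{-2}\ln(n^m/\delta))$. Uniform sampling attains it.

Pure equilibria behave differently. For each $(p,s_{-p})$, successive elimination (Even-Dar, Mannor, and Mansour 2006) retains all best responses and only $\varepsilon$-best responses. This suffices for the pure analogue of a cover, and it samples $(p,s)$ only $\tilde O(\max\{\varepsilon,\mathrm{Reg}_p(s)\}^{-2})$ times. Since $\mathbb P(\mathrm{Reg}_p(s)\le r)\le1/n+r/2$, the average total is $\tilde O(n^m/\varepsilon+n^{m-1}/\varepsilon^2)$. Thus regret pruning saves a factor $\tilde\Omega(\min\{n,1/\varepsilon\})$ for pure equilibria, while no method saves more than a constant factor for mixed equilibria.

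## 4 Conclusion

In almost all large games, every pure profile carries constant probability in some exact equilibrium. An analyst who wants to capture all mixed equilibria of such a game must therefore estimate every utility, and well-estimated pruning already does so at essentially the optimal cost.

Our results have three limitations. They are asymptotic: the proof needs $\ln\ln n$ to exceed certain constants, so it gives no useful threshold on $n$. They use independence between the players' utilities, so they do not cover the random zero-sum games in the experiments of Mishra, Cousins, and Greenwald. Finally, they concern the whole equilibrium set. Future pruning methods for large games will need to exploit special structure, or to settle for selected equilibria.

## References

- Alon, N.; Rudov, K.; and Yariv, L. 2021. Dominance solvability in random games. Preprint.
- Areyan Viqueira, E.; Cousins, C.; and Greenwald, A. 2020. Improved algorithms for learning equilibria in simulation-based games. *AAMAS*.
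- Bárány, I.; Vempala, S.; and Vetta, A. 2007. Nash equilibria in random games. *Random Structures & Algorithms* 31.
- Berg, J.; and Weigt, M. 1999. Entropy and typical properties of Nash equilibria in two-player games. *Europhysics Letters* 48.
- Cousins, C.; Mishra, B.; Areyan Viqueira, E.; and Greenwald, A. 2022. Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400.
- Dubhashi, D.; and Ranjan, D. 1998. Balls and bins: A study in negative dependence. *Random Structures & Algorithms* 13.
- Dyer, M.; Füredi, Z.; and McDiarmid, C. 1992. Volumes spanned by random points in the hypercube. *Random Structures & Algorithms* 3.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Feige, U.; Raghavan, P.; Peleg, D.; and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23.
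- Jiang, J.; and Zhang, M. 2026. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513.
- Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Lanier, M.; Farmer, D.; and Vorobeychik, Y. 2026. Efficient Nash equilibrium computation for cybersecurity games. arXiv:2609.19399.
- Maiti, A.; Jamieson, K.; and Ratliff, L. 2023. Instance-dependent sample complexity bounds for zero-sum matrix games. arXiv:2303.10565.
- May, J.; and Smith, R. 1982. Random polytopes: Their definition, generation and aggregate properties. *Mathematical Programming* 24.
- McLennan, A.; and Berg, J. 2005. Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior* 51.
- Mishra, B.; Cousins, C.; and Greenwald, A. 2022. Regret pruning for learning equilibria in simulation-based games. arXiv:2211.16670.
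- Tuyls, K.; et al. 2020. Bounds and dynamics for empirical game theoretic analysis. *Autonomous Agents and Multi-Agent Systems* 34.
- Wellman, M. 2006. Methods for empirical game-theoretic analysis. *AAAI*.
- Wellman, M.; Tuyls, K.; and Greenwald, A. 2024. Empirical game-theoretic analysis: A survey. arXiv:2403.04018.

## A Appendix

### A.1 Notation

For two players, write $A_{ij}=u_1(i,j)$ and $B_{ji}=u_2(i,j)$. Then $(x,y)$ is an equilibrium exactly when $\operatorname{supp}x\subseteq\arg\max Ay$ and $\operatorname{supp}y\subseteq\arg\max Bx$. Let $e_J$ be the uniform probability vector on $J$, and let $e_j=e_{\{j\}}$.

Let $H(\tau)=\sup_\lambda(\lambda\tau-\ln\mathbb E e^{\lambda U})$, where $U$ is uniform on $[-1,1]$. We use three standard facts.

- $H$ is smooth and strictly convex on $(-1,1)$, with minimum $H(0)=0$.
- The exponential tilt of $U$ with mean $\tau$ has relative entropy $H(\tau)$.
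- An average of $k$ independent copies of $U$ exceeds $\tau>0$ with probability at most $e^{-kH(\tau)}$.

Given a constant $t\in(0,1/2]$, we set
$$k=\lfloor\ln n/H(t)\rfloor.$$

Each strategy of each of the two players is declared *available* with a constant probability $\kappa\in(0,1]$, independently of the other strategies and of $A$ and $B$. Availability is used to amplify success probabilities and to accommodate additional players.

### A.2 Completing a Core to an Equilibrium

A *core* consists of $d\ge1$ rows $I_0$ and $d$ columns $J_0$. Its matrices are
$$R=(1-A_{ij})_{i\in I_0,\,j\in J_0},\qquad R'=(1-B_{ji})_{j\in J_0,\,i\in I_0}.$$
For $\Gamma\ge1$ and $y^*\in\mathbb R^{J_0}$, call $(R,y^*)$ *balanced* if $R$ is invertible and
$$\|R^{-1}f\|_1\le\Gamma\|f\|_\infty\ \text{ for all }f,\qquad\min_j y^*_j\ge1/\Gamma,\qquad\max_i(Ry^*)_i\le1-t.$$
These conditions imply $\|y^*\|_1\le\Gamma$.

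**Proposition 1.** *Fix $d,\Gamma,t,\kappa$, and $\eta>0$. Condition on the utilities inside a core, and suppose that $(R,y^*)$ and $(R',x^*)$ are balanced. Then w.o.p., uniformly over these data, there are $k$-sets $I,J$ of available strategies outside the core, and nonnegative vectors $\tilde x,\tilde y$ with supports $I_0\cup I$ and $J_0\cup J$, such that*
$$\arg\max A\tilde y=I_0\cup I,\qquad\|\tilde y-y^*-e_J\|_1\le\eta,\qquad\big|\max A\tilde y-\|y^*\|_1-t\big|\le\eta,$$
*and the three symmetric statements hold for $B$ and $\tilde x$.*

The proof occupies the rest of this subsection. Constants $C$ depend only on $d,\Gamma,t$. We fix $\zeta>0$ sufficiently small in terms of $d,\Gamma,t,\eta$. The exponent $\nu>0$ may depend on $d,\Gamma,t,\zeta$, but **not on $\kappa$**. We describe the construction for $A$; the construction for $B$ is symmetric and independent.

**The border.** For $r\notin I_0$, let $g_r=(1-A_{rj})_{j\in J_0}\in[0,2]^d$. Let $G=\{r\notin I_0:\|g_r\|_\infty\le\zeta\}$. By a Chernoff bound, $|G|\ge(\zeta/2)^dn/2$ w.o.p. From now on, condition on values of all the $g_r$ for which this holds, and do the same for $B$.

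**Signs.** Let $\theta=Ry^*+t\mathbf 1\in[t,1]^d$, and let $W=\prod_{i\in I_0}[\theta_i-\zeta,\theta_i]\subset(0,1]^d$. For each column $l\notin J_0$, set $\chi_l=\pm1$ if $l$ is available and $(A_{il})_{i\in I_0}\in\pm W$. Otherwise set $\chi_l=0$. Each nonzero value has probability
$$\rho=\kappa(\zeta/2)^d.$$

If $\chi_l\ne0$, let $\bar A_{\cdot l}=\chi_lA_{\cdot l}$. Given either sign, this column is uniform on $W$ in its core coordinates, and independently uniform on $[-1,1]$ in each other coordinate. If $\chi_l=0$, draw $\bar A_{\cdot l}$ afresh from that same law. The columns of $\bar A$ are then i.i.d. and independent of $\chi$.

Fix a $k$-set $J$ disjoint from $J_0$. For $z\in\mathbb R^J$, write $\bar Az=\sum_{l\in J}z_l\bar A_{\cdot l}$ and $D_z=\|z-e_J\|_1$.

**Lemma 2.** *With probability at least $1-n^{-\nu}$, both*
$$(\bar Ae_J)_r\le t+\zeta\quad\text{for all }r\notin I_0\tag{2}$$
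*and*
$$\max_{r\in G}(\bar Az)_r\ge t+\sqrt\zeta\,D_z-C\zeta(1+D_z)\quad\text{for all }z\in\mathbb R^J\text{ with }\textstyle\sum_lz_l=1.\tag{3}$$

We call $J$ *typical* when (2) and (3) hold.

*Proof.* Inequality (2) fails with probability at most $ne^{-kH(t+\zeta)}$. This is polynomially small by the choice of $k$.

For $\sigma\in\{\pm1\}^J$ with average $\bar\sigma$, define
$$\tau_l^\sigma=t-C_1\zeta+\sqrt\zeta(\sigma_l-\bar\sigma),$$
where $C_1=(M+1)/H'(t)$ and $M=\max_{[t/2,3/4]}H''$. For small $\zeta$, Taylor's theorem gives
$$\frac1k\sum_lH(\tau_l^\sigma)\le H(t)-C_1\zeta H'(t)+\frac M2(C_1^2\zeta^2+\zeta)\le H(t)-\zeta.$$

Fix $\sigma$, a row $r\in G$, and a vector $f\in\mathbb R^J$ with $\|f\|_1=1$. Consider the event
$$(\bar Af)_r\ge\langle\tau^\sigma,f\rangle-\zeta/2.\tag{4}$$
Tilt the $k$ entries of row $r$ to have means $\tau^\sigma$. Under the tilted law, Markov's inequality for $1-(\bar Af)_r\in[0,2]$ shows that (4) has probability at least $\zeta/5$. Under the same law, the log-likelihood ratio has mean at most $k(H(t)-\zeta)$ and variance $O(k)$. It is therefore at most $k(H(t)-\zeta/2)$ with probability $1-o(1)$. So, under the original law, (4) has probability at least
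$$\frac\zeta6e^{-kH(t)+k\zeta/2}\ge\frac{\zeta}{6n}e^{k\zeta/2}.$$

The rows are independent and $|G|=\Omega(n)$. Hence (4) fails for every $r\in G$ with probability $\exp(-n^{\Omega(1)})$. Take a union bound over the $2^k$ sign vectors and over a $\zeta/4$-net of the $\ell_1$ unit sphere, of size at most $(1+8/\zeta)^k$. Both counts are polynomial in $n$. Both sides of (4) are $1$-Lipschitz in $f$, so w.o.p.
$$\max_{r\in G}(\bar Az)_r\ge\langle\tau^\sigma,z\rangle-\zeta\|z\|_1\quad\text{for all }\sigma,z.$$

If $\sum_lz_l=1$, choose $\sigma$ to be the sign vector of $z-e_J$. Then $\langle\tau^\sigma,z\rangle=t-C_1\zeta+\sqrt\zeta D_z$ and $\|z\|_1\le1+D_z$, which gives (3). ∎

**The linear program.** For $\xi=(z,v)\in\mathbb R^J\times\mathbb R$, define the linear functions
$$y(\xi)=R^{-1}\big((\bar Az)_{I_0}-v\mathbf 1\big),\qquad\psi_r(\xi)=(\bar Az)_r-\langle g_r,y(\xi)\rangle-v\quad(r\notin I_0).$$
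The weights $y(\xi)$ will make the core rows tie, and $\psi_r$ will be the advantage of row $r$ over them. Each coefficient of $\psi_r$ has absolute value at most $1+2\Gamma$.

Draw $w$ uniformly from $[-\zeta,\zeta]^{k+1}$, independently of everything else, and consider
$$\text{minimize }\ v+\langle w,\xi\rangle\quad\text{subject to}\quad\sum_lz_l=1,\qquad\psi_r(\xi)\le0\ \ (r\notin I_0).\tag{5}$$
The coordinates of $z$ may be negative.

**Lemma 3.** *Almost surely, if $J$ is typical, then (5) has a unique optimum $\xi=(z,v)$, and:*

1. *$D_z+|v-t|+\|y(\xi)-y^*\|_1\le C\sqrt\zeta$. In particular, $y(\xi)>0$.*
2. *Exactly $k$ inequalities are tight, and no $z_l$ is zero.*
3. *Every tight row $r$ satisfies $(\bar Ae_J)_r\ge t/2$.*
4. *The Lagrange multipliers of the inequalities sum to at most $1/\zeta$.*

*Proof.* Write $D_v=|v-t|$. The core part of every column of $\bar A$ lies in $W$. Hence, whenever $\sum_lz_l=1$,
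$$\|y(\xi)-y^*\|_1\le\Gamma\big(\zeta(1+D_z)+D_v\big).\tag{6}$$
At $\xi_0=(e_J,t+2\zeta)$, this gives $y(\xi_0)>0$. By (2), we get $\psi_r(\xi_0)\le-\zeta$ for every $r$, so $\xi_0$ is feasible.

Let $\xi$ be feasible, with objective value at most that of $\xi_0$. Comparing objectives gives
$$v-t\le2\zeta+\zeta(D_z+D_v+2\zeta).$$
For $r\in G$ we have $|\langle g_r,y(\xi)\rangle|\le\zeta\|y(\xi)\|_1$. Feasibility, (3), and (6) then give
$$v-t\ge\sqrt\zeta D_z-C\zeta(1+D_z+D_v).$$
These two inequalities imply $D_z+D_v\le C\sqrt\zeta(1+D_z+D_v)$. For small $\zeta$, this yields $D_z+D_v\le C\sqrt\zeta$ with a larger $C$. The sublevel set is thus compact, so an optimum exists. Part 1 follows from (6).

The objective has a density, so the optimum is almost surely unique. It is then a vertex of a polyhedron in the $k$-dimensional space $\{\sum_lz_l=1\}$, and is determined by $k$ independent tight rows.

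Consider any system of $k$ equations, each of the form $\psi_r=0$ or $z_l=0$, that determines a point of this space. That point has $z\ne0$ and is independent of every row $r'\notin I_0$ of $\bar A$ that the system does not use. So it almost surely has $\psi_{r'}\neq0$. There are finitely many such systems, so this excludes a further tight row at the optimum. It also excludes $z_l=0$, because that equation could be exchanged for one of the $k$ tight rows. This proves part 2.

A tight row has $(\bar Az)_r\ge v$, since $g_r\ge0$ and $y(\xi)>0$. Therefore $(\bar Ae_J)_r\ge t-D_v-D_z\ge t/2$, which is part 3.

Finally, let $\lambda_r\ge0$ be the multipliers. The objective at $\xi_0$ exceeds the optimal value by $-\sum_r\lambda_r\psi_r(\xi_0)\ge\zeta\sum_r\lambda_r$. By part 1, this difference is at most $1$, which gives part 4. ∎

For typical $J$, let $\hat I(J,w)$ be the set of tight rows. For other $J$ it is undefined, and any event involving it is false.

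Take two $k$-sets $J,J'$, possibly equal, with $|J\cap J'|=b$. Take independent $w,w'$, and define
$$P_A(a\mid b)=\mathbb P\big(|\hat I(J,w)\cap\hat I(J',w')|=a\big).$$
The columns of $\bar A$ are i.i.d., so the joint law of these two tight sets depends on $J,J'$ only through $b$.

**Lemma 4 (Overlaps Are Destroyed).**

1. *If $a\ge1$ and $b\le tk/4$, then $P_A(a\mid b)\le n^{-\nu}$.*
2. *Fix $\gamma>0$. If $a\ge\gamma k$, then $P_A(a\mid b)\le\exp(-\frac\gamma2k\ln k+O(k))$ for every $b$.*

*Proof.* For part 1, condition on $w$ and on the columns of $\bar A$ in $J$. This fixes $\hat I(J,w)$. If one of its rows $r$ also lies in $\hat I(J',w')$, then Lemma 3 gives
$$\sum_{l\in J'\setminus J}\bar A_{rl}\ge tk/2-b\ge tk/4.$$
These entries are independent of the conditioning. Hoeffding's inequality and a union bound give probability at most $ke^{-t^2k/32}\le n^{-\nu}$.

For part 2, condition on all of $\bar A$ and on $w$, with $J$ and $J'$ typical. Let $h=\lceil\gamma k\rceil$, and fix an $h$-set $S\subseteq\hat I(J,w)$. We bound the probability, over $w'$ alone, that $S\subseteq\hat I(J',w')$.

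Consider the feasible polyhedron of (5) for $J'$. Let $\mathcal C_S\subset\mathbb R^{k+1}$ be the set of cost vectors for which:

- the optimum is unique;
- exactly $k$ rows are tight, and they include $S$;
- the multipliers sum to at most $1/\zeta$.

By Lemma 3, it suffices to bound the probability that $(0,1)+w'\in\mathcal C_S$.

Let $\nabla_r$ be the projection of the gradient of $\psi_r$ onto $\{\sum_lz_l=0\}$. Then $\|\nabla_r\|_2\le C\sqrt k$. Let $V=\operatorname{span}\{\nabla_r:r\in S\}$, which has dimension $h$ if $\mathcal C_S$ is nonempty.

Suppose that two costs in $\mathcal C_S$ differ by an element of $V$. Their objectives differ by a constant on the face where $S$ is tight, and both optima lie on that face. So they have the same optimum and the same tight set. The multipliers are the coordinates of the negated projected cost in the basis of tight $\nabla_r$. They therefore agree outside $S$.

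It follows that each translate of $V$ meets $\mathcal C_S$ inside a translate of the simplex
$$\Big\{-\sum_{r\in S}\lambda_r\nabla_r:\ \lambda\ge0,\ \sum_{r\in S}\lambda_r\le1/\zeta\Big\}.$$
By Hadamard's inequality, this simplex has $h$-dimensional volume at most $(C\sqrt k/\zeta)^h/h!$.

The density of $w'$ is at most $3^{k+1}$ times that of $\mathcal N(0,\zeta^2\mathrm{Id})$. Under this Gaussian law, the component in $V$ is independent of the orthogonal component, and has density at most $\zeta^{-h}$. Summing over at most $2^k$ sets $S$, we obtain
$$P_A(a\mid b)\le2^k3^{k+1}\frac{(C\sqrt k/\zeta^2)^h}{h!}\le6^{k+1}\Big(\frac{eC}{\gamma\zeta^2\sqrt k}\Big)^h.\qquad∎$$

**Proof of Proposition 1.** For $k$-sets $I,J$ outside the core, define
$$K_A(J,I)=\rho^{-k}\,\mathbb P_w\big(\hat I(J,w)=I\ \text{ and }\ \chi_l=\operatorname{sign}z_l\text{ for all }l\in J\big).$$
Here $z$ is the optimum of (5), and the probability is over $w$ only. Define $K_B(I,J)$ symmetrically, and let
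$$Z=\sum_{I,J}K_A(J,I)\,K_B(I,J).$$

*Step 1: $Z>0$ suffices.* Suppose that $K_A(J,I)>0$, and choose a witnessing $w$ for which Lemma 3 holds. Let $\tilde y$ equal $y(\xi)$ on $J_0$ and $|z|$ on $J$. Because the signs agree, $A_{\cdot l}|z_l|=\bar A_{\cdot l}z_l$ for $l\in J$. Hence
$$(A\tilde y)_r=\|y(\xi)\|_1+v+\begin{cases}0&r\in I_0,\\ \psi_r(\xi)&r\notin I_0.\end{cases}$$
So $\arg\max A\tilde y=I_0\cup I$. The two approximation statements follow from Lemma 3, since $\||z|-e_J\|_1\le D_z$. Every column in $J$ has $\chi_l\neq0$ and is therefore available. If also $K_B(I,J)>0$, we obtain $\tilde x$ in the same way.

*Step 2: first moment.* Since $\chi$ is independent of $\bar A$ and $w$,
$$\mathbb EK_A(J,I)=\mathbb P(\hat I(J,w)=I).$$
This does not depend on $J$. By Lemma 2, its sum over $I$ is at least $1-n^{-\nu}$. The same holds for $K_B$, which is independent of $K_A$. Therefore $\mathbb EZ\ge(1-n^{-\nu})^2$.

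*Step 3: second moment.* Suppose that $|J\cap J'|=b$. The two sign requirements either conflict or prescribe $2k-b$ values of $\chi$. Thus
$$\mathbb E[K_A(J,I)K_A(J',I')]\le\rho^{-b}\,\mathbb P\big(\hat I(J,w)=I,\ \hat I(J',w')=I'\big).$$
The right side depends on $J,J'$ only through $b$. The corresponding bound for $B$ depends on $I,I'$ only through $a=|I\cap I'|$. For fixed $(a,b)$, the sums over $(I,I')$ and over $(J,J')$ therefore separate, and
$$\mathbb EZ^2\le\sum_{a,b=0}^k\rho^{-a-b}P_A(a\mid b)\,P_B(b\mid a).\tag{7}$$

Choose a constant $\gamma\in(0,t/4]$ so small that $\rho^{-2\gamma k}\le n^{\nu/2}$. This is possible because $k=O(\ln n)$. The terms of (7) fall into three groups.

- The term $a=b=0$ is at most $1$.
- A term with $0<\max\{a,b\}<\gamma k$ is at most $n^{-\nu/2}$, by part 1 of Lemma 4.
- Every other term is at most $\rho^{-2k}\exp(-\frac\gamma2k\ln k+O(k))$, by part 2. This is eventually smaller than any fixed power of $1/n$.

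Consequently $\mathbb EZ^2\le1+(k+1)^2n^{-\nu/2}$. For large $n$, the Cauchy–Schwarz inequality gives
$$\mathbb P(Z=0)\le1-\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\le n^{-\nu/3}.$$

*Step 4: amplification.* Fix an integer $L$. Give each available strategy outside the core an independent uniform label in $[L]$. Let $F_\ell$ be the event that no sets $I,J$ consisting of strategies labeled $\ell$ satisfy the proposition. Steps 1–3, with $\kappa/L$ in place of $\kappa$, give $\mathbb P(F_\ell)\le n^{-\nu/3}$ for large $n$, with the same $\nu$.

Recall that the core and the border are fixed. Given the labels, $F_\ell$ depends only on the columns of $A$ and of $B$ indexed by strategies labeled $\ell$. The events $F_\ell$ are therefore conditionally independent. Moreover, $f_\ell=\mathbb P(F_\ell\mid\text{labels})$ is a nonincreasing function of the indicators of label $\ell$ alone.

The indicators of independent categorical variables are negatively associated. In particular, nonnegative nonincreasing functions of disjoint sets of them satisfy $\mathbb E\prod_\ell f_\ell\le\prod_\ell\mathbb Ef_\ell$ (Dubhashi and Ranjan 1998). So all $L$ attempts fail with probability at most $n^{-\nu L/3}$. Since $L$ is arbitrary, the proposition follows. ∎

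### A.3 Prescribing the Heavy Strategies

We now remove the assumptions that the core is square and well conditioned.

**Lemma 5.** *Fix $d_0$, $\kappa$, $\eta\in(0,1/2]$, and $t\in(0,\eta/2]$. Let $x^\circ,y^\circ$ be deterministic nonnegative vectors, each with at most $d_0$ nonzero entries and total mass at most $1-\eta$. W.o.p., uniformly in these vectors, the following implication holds. Suppose that*
$$\sum_jy^\circ_j(2-A_{ij})\le1-\eta\ \ (i\in\operatorname{supp}x^\circ),\qquad\sum_ix^\circ_i(2-B_{ji})\le1-\eta\ \ (j\in\operatorname{supp}y^\circ).\tag{8}$$
*Then there are $k$-sets $I,J$ of available strategies outside the respective supports, and an exact equilibrium $(x,y)$, with*
$$\|x-x^\circ-(1-\|x^\circ\|_1)e_I\|_1\le\eta,\qquad\|y-y^\circ-(1-\|y^\circ\|_1)e_J\|_1\le\eta.$$
*The payoffs of players 1 and 2 at $(x,y)$ are within $\eta$ of $\|y^\circ\|_1$ and $\|x^\circ\|_1$, respectively.*

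*Proof.* Let $I_1,J_1$ be the two supports. If both are empty, take $I_1=\{1\}$ instead; the inequality in (8) holds trivially for this row. Let $d=|I_1|+|J_1|$ and $\lambda=\eta/2$. Let $\mu>0$ be a sufficiently small constant.

A *candidate* consists of $|J_1|$ new rows $I_2$ and $|I_1|$ new columns $J_2$. It *matches* if the matrices $R,R'$ of the core $(I_1\cup I_2,J_1\cup J_2)$ are entrywise within $\mu$ of
$$\begin{pmatrix}R_1&\lambda\mathrm{Id}\\ \lambda\mathrm{Id}&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}R_1'&\lambda\mathrm{Id}\\ \lambda\mathrm{Id}&0\end{pmatrix},$$
where $R_1,R_1'$ are the blocks on the original strategies. Fix $\Theta(n)$ disjoint candidates. They match independently, each with probability bounded below by a positive constant. So one of them matches w.o.p.

The first displayed matrix has inverse
$$\begin{pmatrix}0&\lambda^{-1}\mathrm{Id}\\ \lambda^{-1}\mathrm{Id}&-\lambda^{-2}R_1\end{pmatrix},$$
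and the second is similar. For small $\mu$, the inverses of $R$ and $R'$ for a matching candidate are therefore bounded in terms of $d_0$ and $\eta$.

On the enlarged core, set
$$y^*=\frac{y^\circ}{1-\|y^\circ\|_1}+\mu\mathbf 1,$$
and define $x^*$ symmetrically. For $i\in I_1$, inequality (8) gives $(Ry^*)_i\le1-\eta+2d\mu$. For $i\in I_2$, matching gives $(Ry^*)_i\le(\lambda+\mu)/\eta+2d\mu$. For small $\mu$, both are at most $1-\eta/2\le1-t$. Hence both pairs are balanced, for a constant $\Gamma\ge1/\mu$.

Both (8) and matching depend only on utilities inside the core. We may therefore apply Proposition 1, with accuracy $\mu$, to each candidate and take a union bound. Normalizing $\tilde x$ and $\tilde y$ gives an exact equilibrium. Its second strategy is within $O(\mu)$ of $y^\circ+(1-\|y^\circ\|_1)e_J$ in $\ell_1$. The payoff of player 1 is within $O(\mu)$ of $\|y^\circ\|_1+t(1-\|y^\circ\|_1)$. The symmetric statements also hold. Since $t\le\eta/2$, taking $\mu$ small finishes the proof. ∎

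### A.4 Proofs of the Structural Results

In this subsection it suffices to obtain errors $O(\eta)$ for small $\eta$.

**Proof of Theorem 1.** *From $\mathcal B(u)$ to equilibria.* Consider all pairs $(x^\circ,y^\circ)$ whose entries are nonnegative multiples of $\eta$ and whose masses are at most $1-\eta$. There are $n^{O(1/\eta)}$ such pairs. So w.o.p. Lemma 5 holds for all of them, with $\kappa=1$ and parameter $\eta/2$. Also, w.o.p., every column of $A$ and of $B$ has maximum at least $1-\eta/2$.

Given $(x',y')\in\mathcal B(u)$, multiply it by $1-\eta$ and round each entry down to a multiple of $\eta$. Call the result $(x^\circ,y^\circ)$. It is within $2\eta$ of $(x',y')$ in $\ell_\infty$. For $i\in\operatorname{supp}x^\circ$,
$$\sum_jy^\circ_j(2-A_{ij})\le\sum_jy^\circ_j\big(1+\mathrm{Reg}_1(i,j)\big)+\frac\eta2\le1-\frac\eta2,$$
and likewise for $B$. Lemma 5 supplies an equilibrium within $2\eta+\eta/2+1/k\le3\eta$ of $(x',y')$.

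*From equilibria to $\mathcal B(u)$.* Consider any set $J_1$ of at most $1/\eta$ columns. W.o.p., there are $\Omega(n)$ rows whose entries on $J_1$ are all at least $1-\eta$, and every other column has average at least $-\eta$ over these rows. By Hoeffding's inequality and a union bound, this holds for all such $J_1$ at once. Averaging over these rows shows that every mixed strategy $y$ satisfies
$$\max Ay\ge\sum_{j\in J_1}y_j-\eta.\tag{9}$$
On the other hand, $(Ay)_i\le1-\sum_{j\in J_1}y_j(1-A_{ij})$, and $1-A_{ij}\ge\mathrm{Reg}_1(i,j)$. Hence, for every row $i$,
$$\sum_{j\in J_1}y_j\big(1+\mathrm{Reg}_1(i,j)\big)\le1+\eta+\big(\max Ay-(Ay)_i\big).\tag{10}$$
The same holds for $B$.

Now take an equilibrium, delete its entries of size at most $\eta$, and divide by $1+\eta$. Apply (10) with $J_1$ equal to the set of remaining columns, and its analogue for $B$. The last term of (10) vanishes on the support, so the resulting pair lies in $\mathcal B(u)$. It is within $2\eta$ of the equilibrium. ∎

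**Proof of Corollary 1.** *Part 1.* The maximum of $x_iy_j$ over $\mathcal B(u)$ is attained at
$$\Big(\frac{e_i}{1+\mathrm{Reg}_2(s)},\ \frac{e_j}{1+\mathrm{Reg}_1(s)}\Big).$$
Apply Theorem 1.

*Part 2.* Take $p=1$ and $s=(i,j)$, and let $\beta=1/(1+\mathrm{Reg}_1(s))$. The pair $(2\eta e_i,\beta e_j)$ lies in $\mathcal B(u)$. So some equilibrium has $x_i\in[\eta,3\eta]$ and $y_j\ge\beta-\eta$. Its regret in $\hat u$ is at least $(1-x_i)y_j\Delta\ge(\beta-4\eta)\Delta$.

Conversely, take any equilibrium, and let $g=\max Ay-(Ay)_i\ge0$. Its regret in $\hat u$ is at most $\max\{0,y_j\Delta-g\}$. By (10) with $J_1=\{j\}$, we have $y_j\le\beta(1+\eta+g)$. Since $\beta\Delta\le1$, the regret is at most $(1+\eta)\beta\Delta$.

*Part 3.* By (9), equilibrium payoffs lie in $[-\eta,1]^2$. W.o.p., some $(i,j)$ has $A_{ij},B_{ji}\ge1-\eta$. For multiples $\alpha,\beta$ of $\eta$ in $[0,1-2\eta]$, the pair $(\alpha e_i,\beta e_j)$ then satisfies (8). Lemma 5, with a union bound over all such pairs, gives equilibrium payoffs within $\eta$ of $(\beta,\alpha)$. ∎

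**Proof of Theorem 2.** Fix a target exponent $D$, and assume $\eta\le1/100$. By a union bound, it suffices to treat one profile $s=(i,j,s_3,\dots,s_m)$ with $p=1$ and $q=2$.

Let $A,B$ describe the two-player game in which the other players follow $s$. For a player $o\ge3$ and a strategy $a$, let $U^{o,a}_{rl}$ be the utility of $o$ when players 1 and 2 play $(r,l)$, player $o$ plays $a$, and the rest follow $s$.

Declare a row $r\ne i$ available if $U^{o,s_o}_{rj}\ge3/4$ for all $o\ge3$. Declare a column $l\ne j$ available if $U^{o,s_o}_{il}\ge3/4$ for all $o\ge3$. These events have probability $\kappa=8^{-(m-2)}$, and are independent of each other and of $A,B$.

Let $\beta=(1-\eta)/3$. The pair $(\beta e_i,\beta e_j)$ always satisfies (8). Lemma 5 gives available sets $I,J$ and an equilibrium $(x,y)$ of the two-player game whose strategies are within $\eta$, in $\ell_1$, of
$$\bar x=\beta e_i+(1-\beta)e_I,\qquad\bar y=\beta e_j+(1-\beta)e_J.$$
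Choose the first such $(I,J)$ in a fixed order. It remains to check that each $s_o$ is a best response.

Consider the averages of $U^{o,a}$ over $I\times\{j\}$, $\{i\}\times J$, and $I\times J$ for $a\ne s_o$, together with the average of $U^{o,s_o}$ over $I\times J$. Each involves at least $k$ entries that are independent of $A$, $B$, and availability. By Hoeffding's inequality, all these averages lie in $[-0.01,0.01]$, except with probability at most $6mn\,e^{-k/20000}$. Since $H(t)\to0$ as $t\to0$, choosing $t$ small makes this $O(n^{-D})$.

On this event, for every $o\ge3$ and $a\ne s_o$,
$$\bar x^\top U^{o,s_o}\bar y\ge-\beta^2+\tfrac32\beta(1-\beta)-0.01,\qquad\bar x^\top U^{o,a}\bar y\le\beta^2+0.01.$$
For $\beta\in[0.3,1/3]$, the difference is at least $1/9-0.02$. Replacing $(\bar x,\bar y)$ by $(x,y)$ changes the difference by at most $4\eta$, so it stays positive. ∎

### A.5 Proofs of the Efficiency Bounds

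**Proof of Lemma 1.** Take the equilibrium $x$ from the definition of an exposed game. The strategy $s_p$ is in its support, so $u_p(s_p,x_{-p})=u_p(x)$. Raising $u_p(s)$ by $\Delta\ge5\varepsilon$ makes the gain from deviating to $s_p$ equal to
$$\Delta\,(1-x_p(s_p))\,x_{-p}(s_{-p})>\varepsilon.\qquad∎$$

**Proof of Theorem 3.** Let $P$ be the law of a sample $X$ at $s$. Let $p$ be a player whose variance is $v=v(s)$, and let $\Delta=5\varepsilon\le1/2$. We construct a law $Q$ on the same cube that raises the mean of $X_p$ by $\Delta$.

If $v\ge2c\Delta$, set $dQ/dP=1+Y$, where $Y=\Delta(X_p-u_p(s))/v$. Then $|Y|\le1/2$ and $\mathbb E_PY=0$. The inequality $-\ln(1+Y)\le-Y+Y^2$ gives $\mathrm{KL}(P\|Q)\le\Delta^2/v$.

If $v<2c\Delta$, replace $X_p$ by $c/2$ with probability $\alpha=\Delta/(c/2-u_p(s))\le4\Delta/c\le1/2$. Then $\mathrm{KL}(P\|Q)\le-\ln(1-\alpha)\le8\Delta/c$.

In both cases,
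$$\frac1{\mathrm{KL}(P\|Q)}\ge\frac1{24}\Big(\frac c\Delta+\frac v{\Delta^2}\Big)\ge\frac1{600}\Big(\frac c\varepsilon+\frac v{\varepsilon^2}\Big).$$
So the bound $N_0$ in the theorem satisfies $N_0\,\mathrm{KL}(P\|Q)\le\frac14\ln\frac1{16\delta}$.

Change the simulator from $P$ to $Q$ at $s$ only, and let $x$ be the equilibrium from Lemma 1. Changes to the other players' means do not affect the regret of $p$. Let $F$ be the event that the algorithm halts, has placed fewer than $N_0$ queries at $s$, and returns a set containing $x$. Under the changed simulator, $F$ has probability at most $\delta$.

If the theorem failed, $F$ would have probability greater than $1/2-\delta>1/4$ under the original simulator. The event $F$ depends on fewer than $N_0$ samples at $s$, and on other randomness whose law is unchanged. The data processing inequality would then give
$$N_0\,\mathrm{KL}(P\|Q)>\frac14\ln\frac1\delta-\ln2=\frac14\ln\frac1{16\delta},$$
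a contradiction. ∎

**Proof of Theorem 4.** Let $M=n^m$, and let $N_s$ be the number of queries at $s$. We may assume that $\sum_s\mathbb EN_s<\infty$.

Set $\Delta=1/\lfloor1/(5\varepsilon)\rfloor\in[5\varepsilon,10\varepsilon]$, and partition $[-1,1)$ into intervals of length $2\Delta$. Write $u_1(s)=u^0(s)+\Delta b_s$, where $u^0(s)$ lies in the lower half of an interval. The $b_s$ are independent fair bits, independent of $u^0$.

Condition on $u^0$, the other players' utilities, the algorithm's internal randomness, and its complete transcript. The likelihood factorizes over profiles, so the bits have a product posterior $\pi$. Let $\ell_s$ be the log-likelihood ratio of the true value of $b_s$ against the opposite value. Its absolute value is determined by the conditioning.

Let $\mathcal V$ be the set of bit vectors for which the game is exposed and the output is an $\varepsilon$-cover. By Lemma 1, no two elements of $\mathcal V$ differ in exactly one bit. By Theorem 2 and the assumed success probability, $\mathbb E\,\pi(\mathcal V^c)\le0.06$ for large $n$.

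Define $f_s(b)$ to be the posterior probability of the value $1-b_s$ at coordinate $s$. Let $f=\sum_sf_s$ and $\Phi=\mathbb E_\pi f$. The product $\pi(b)f_s(b)$ is unchanged when bit $s$ is flipped, and this flip maps $\mathcal V$ into $\mathcal V^c$. Therefore $\mathbb E_\pi[f\mathbf 1_{\mathcal V^c}]\ge\Phi/2$. The $f_s$ are independent and lie in $[0,1]$, so $\mathbb E_\pi f^2\le\Phi^2+\Phi$. By the Cauchy–Schwarz inequality,
$$\pi(\mathcal V^c)\ge\frac{\Phi}{4(\Phi+1)}.$$
It follows that $\mathbb P(\Phi\ge1)\le8\cdot0.06<1/2$.

On the other hand,
$$\Phi=\sum_s\frac{2e^{\ell_s}}{(1+e^{\ell_s})^2}\ge\frac12\sum_se^{-|\ell_s|}.$$
When $\Phi<1$, Jensen's inequality gives $\sum_s|\ell_s|\ge M\ln(M/2)$. Hence
$$\sum_s\mathbb E|\ell_s|\ge\frac M2\ln\frac M2.\tag{11}$$

Under the two values of $b_s$, the probabilities that player 1's sample equals $+2$ lie in $[1/4,3/4]$ and differ by $\Delta/4$. The relative entropy per sample is thus at most $\Delta^2/3$. Wald's identity gives $\mathbb E\ell_s\le(\Delta^2/3)\mathbb EN_s$. Optional stopping gives $\mathbb Ee^{-\ell_s}\le1$, so the negative part of $\ell_s$ has expectation at most $1$. Therefore
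$$\mathbb E|\ell_s|\le\frac{\Delta^2}3\,\mathbb EN_s+2.$$
Combining this with (11), we obtain, for large $n$,
$$\sum_s\mathbb EN_s\ge\frac{3M}{\Delta^2}\Big(\frac12\ln\frac M2-2\Big)\ge\frac{M\ln M}{100\,\varepsilon^2}.\qquad∎$$
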